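# Design adaptation in local polynomial estimation of quadratic regression functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial estimators are valued for adapting to the design density. We ask whether this property survives when the estimated $\nu$th derivative, $\nu\ge1$, is squared and integrated against a smooth, compactly supported weight. It does not. Consider univariate Gaussian regression with a design density that is bounded away from zero and infinity and has one-sided limits. Under conditions on the kernel, degree and bandwidth, the conditional variance is of order $n^{-1}$, for all weights and all sufficiently smooth regression functions, if and only if the density lies locally in the Nikolskii space $B^\nu_{2,\infty}$. It attains the information bound if and only if the density lies in the little-$o$ version of that space. This bound differs from the one conjectured by Huang and Fan (1999). For Hölder smoothness $s>2\nu+1/4$ of the regression function and $\beta$ of the density, their bias-corrected estimator of degree at least $3\nu$ is efficient at suitable bandwidths when $\beta>\nu$ and $s+\beta>3\nu+1/2$. It is not uniformly root-$n$ in conditional mean square when either inequality is strictly reversed. A variant that uses a smooth kernel and differentiates the fitted curve is efficient for $s>2\nu+1/4$ with no smoothness of the density.

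*Keywords:* design adaptation; inverse theorem; local polynomial regression; semiparametric efficiency

## 1. Introduction

Suppose that $Y_i=m(X_i)+\varepsilon_i$, $i=1,\dots,n$. The $X_i$ are independent with density $f$ on $[0,1]$, and the errors are independent $N(0,\sigma^2)$ variables, independent of the design. For an integer $\nu\ge1$ and a known weight $w$, we wish to estimate

$$\theta=\int [m^{(\nu)}(x)]^2w(x)\,dx. \tag{1.1}$$

Functionals of this kind enter plug-in bandwidth rules (Ruppert *et al.* 1995; Fan and Gijbels 1996). Huang and Fan (1999) insert the local polynomial estimator of $m^{(\nu)}$ into (1.1). After a bias correction they obtain the rate $n^{-1/2}$ when $m$ has smoothness $s>2\nu+1/2$ and $f$ has at least $\nu+1$ derivatives. They conjecture that their limiting variance is the information bound.

The assumption on $f$ is introduced there as a device for integrating by parts. It is at odds with the usual reason for using local polynomials, whose leading pointwise bias and variance involve no derivative of $f$ when the degree exceeds $\nu$ by an odd number (Fan 1992; Ruppert and Wand 1994). It is therefore natural to ask how much smoothness of the design the integrated estimator really needs.

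We show that it needs essentially $\nu$ derivatives in $L^2$. For densities bounded away from zero and infinity that have one-sided limits, Theorem 4.1 gives necessary and sufficient conditions for a variance of order $n^{-1}$, and for the efficient variance. Under our Conditions A and B, no choice of kernel or degree removes the requirement. For $\nu=2$, the case arising in bandwidth selection, one corner in $f$ is enough to violate it.

The work lies in necessity. The total weight received by an observation is a nonlinear function of $f$, and we prove that this function cannot be small unless $f$ is smooth. We also identify the correct limiting variance, lower the threshold $2\nu+1/2$ to $2\nu+1/4$ for the same estimator under a smooth design, and give a modification that works for rough designs.

The threshold $2\nu+1/4$ is that of Bickel and Ritov (1988) for densities; see also Fan (1991) and Laurent (1997). Efficiency results for integrated local polynomial derivatives, such as that of Li *et al.* (2003) for average derivatives, assume a smooth design. Other methods avoid this assumption. Hirshberg and Wager (2021) treat linear functionals, and Liu *et al.* (2017) treat a class of doubly robust functionals. We know of no earlier result giving the exact design smoothness that local polynomials require. Our converse is a nonlinear relative of the inverse theorems of approximation theory (Shapiro 1968). Its proof uses the composition estimates of Moser (1966) and the iteration over nested cut-offs familiar from elliptic regularity.

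Section 2 states the inverse theorem, and Section 3 defines the estimators. Variances are studied in Section 4 and limit distributions in Section 5. All proofs are collected in Section 6.

## 2. Local polynomial regression

Fix a degree $p\ge\nu$. Let $U(t)=(1,t,\dots,t^p)^{\rm T}$, let $e_0,\dots,e_p$ be the coordinate vectors, and put $t_i=(X_i-x)/h$. Define

$$S_n(x)=\frac1{nh}\sum_iK(t_i)U(t_i)U(t_i)^{\rm T},\qquad S(x)=\int K(t)U(t)U(t)^{\rm T}f(x+ht)\,dt .$$

The local polynomial estimator of $m^{(j)}(x)$ is $\hat m_j(x)=\sum_iW_{j,i}(x)Y_i$, where

$$W_{j,i}(x)=\frac{j!}{nh^{j+1}}\,e_j^{\rm T}S_n(x)^{-1}U(t_i)K(t_i).$$

For every polynomial $q$ of degree at most $p$,

$$\sum_iW_{j,i}(x)q(X_i)=q^{(j)}(x). \tag{2.1}$$

**Conditions A.**

(A1) $K$ is a symmetric Lipschitz probability density on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere.

(A2) $f$ is bounded away from zero and infinity on $[0,1]$.

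(A3) $w\in C_c^\infty(0,1)$ is non-negative and not identically zero.

**Condition B.** $h=h_n\to0$ and $nh^{2\nu+1}/\log n\to\infty$.

When $\hat m_\nu$ is integrated over $x$, an observation at $u$ receives a total weight of approximately $\nu!\,n^{-1}h^{-\nu}N_hf(u)$, where

$$N_hf(u)=\int K(t)\,e_\nu^{\rm T}S(u-ht)^{-1}U(t)\,dt .$$

This expression is defined for any function $f$ bounded away from zero and infinity. It depends only on the values of $f$ within $2h$ of $u$, satisfies $N_h(cf)=c^{-1}N_hf$, and vanishes for constant $f$. A variance of order $n^{-1}$ requires cancellation down to order $h^\nu$.

Let $S_0$ denote $S$ for $f\equiv1$, and put

$$k(t)=e_\nu^{\rm T}S_0^{-1}U(t),\qquad \Pi(t,t')=U(t)^{\rm T}S_0^{-1}U(t').$$

Write $\mu_hz(x)=\big(\int t^jK(t)z(x+ht)\,dt\big)_{j=0}^{2p}$. Expanding the inverse matrix gives, for $\|z\|_\infty\le1/2$,

$$N_h(1+z)=M_hz+R_hz. \tag{2.2}$$

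Here

$$M_hz(u)=\int M(y)z(u+hy)\,dy,\qquad M(y)=-\int K(t)K(t+y)k(t+y)\Pi(t+y,t)\,dt,$$

$$R_hz(u)=\sum_{j=0}^p\int t^jK(t)\,Q_j\big(\mu_hz(u-ht)\big)\,dt,$$

and the $Q_j$ are smooth functions that vanish at the origin together with their gradients. The function $M$ is Lipschitz and supported on $[-2,2]$.

**Lemma 2.1.** *Assume (A1).*

*(a) $M$ is not identically zero.*

*(b) If $f_*$ takes two different positive constant values on the two half-lines, then $N_1f_*$ is non-zero throughout some subinterval of $[-2,2]$.*

Put $r=\nu+1$ and $\omega(z,h)=\sup_{0<t\le h}\|\Delta_t^rz\|_2$, where $\Delta_t^r$ is the $r$th difference with step $t$.

**Theorem 2.1.** *Assume (A1) and (A2). Let $h_n\to0$ with $\inf_n h_{n+1}/h_n>0$. Let $\phi$ be a positive function on $(0,1]$ such that $\phi(h)/h^{a}$ is non-decreasing for some $a>0$ and $\phi(h)/h^{\nu+1/2}$ is non-increasing. Suppose that $f$ is continuous at $x_0\in(0,1)$ and that, for some neighbourhood $I_0$ of $x_0$,*

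$$\|N_{h_n}f\|_{L^2(I_0)}=O(\phi(h_n)).$$

*Then $\omega(\chi f,h)=O(\phi(h))$ as $h\to0$, for some $\chi\in C_c^\infty(0,1)$ equal to one near $x_0$.*

## 3. Estimators

The estimators of Huang and Fan (1999), in the normalization (1.1), are

$$\hat\theta=\int\hat m_\nu^2\,w=Y^{\rm T}AY,\qquad \check\theta=\hat\theta-\sigma^2\operatorname{tr}A,$$

where $A_{il}=\int W_{\nu,i}W_{\nu,l}\,w$. All means and variances of estimators below are conditional on the design.

A second construction differentiates the fitted curve instead of reading off a local coefficient; Loader (1999) discusses the distinction. Let $\tilde m_h$ denote $\hat m_0$ with bandwidth $h$, and let $Q(u,v)=\int wu^{(\nu)}v^{(\nu)}$. For $b\le h$ and a sufficiently smooth kernel, define a symmetric matrix $B$ and an estimator $\tilde\theta$ by

$$Y^{\rm T}BY=2Q(\tilde m_h,\tilde m_b)-Q(\tilde m_h,\tilde m_h),\qquad \tilde\theta=Y^{\rm T}BY-\sigma^2\operatorname{tr}B .$$

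This is a one-step correction of the twicing type (Newey *et al.* 2004). For $b=h$ it is a trace-corrected plug-in estimator.

Let $\Lambda(s)$ be the functions on $[0,1]$ whose derivative of order $[s]$ is Hölder continuous with exponent $s-[s]$, where $[s]$ is the largest integer strictly below $s$. For $m\in\Lambda(s)$ with $s>2\nu$, put

$$\gamma=wm^{(\nu)},\qquad g=(-1)^\nu\gamma^{(\nu)},\qquad V=4\sigma^2\int g^2/f. \tag{3.1}$$

Along $m+t\psi$ with smooth $\psi$, the derivative of $\theta$ is $2\int g\psi$ and the Fisher information is $\sigma^{-2}\int\psi^2f$. Maximizing the Cramér–Rao bound over $\psi$ shows that $V$ is the information bound.

The variance of $\hat\theta$ is governed by the non-random quantities

$$\ell_h(u)=\nu!\,h^{-\nu}\int\gamma(u-ht)K(t)\,e_\nu^{\rm T}S(u-ht)^{-1}U(t)\,dt,\qquad v(h)=\int\ell_h^2f .$$

**Lemma 3.1.** *Assume Conditions A and B. Suppose either that $m\in\Lambda(s)$ with $s>2\nu$ and $p\ge2\nu$, or that $m$ is a polynomial of degree at most $p$. Then*

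$$n\operatorname{var}(\hat\theta)=4\sigma^2v(h)\{1+o_P(1)\}+2\sigma^4n\operatorname{tr}A^2+o_P(1).$$

*With probability tending to one, $\operatorname{tr}A^2\asymp n^{-2}h^{-4\nu-1}$. The same conclusions hold if $f$ varies with $n$ between fixed positive bounds.*

## 4. Asymptotic variance

For $0<\beta\le\nu$, write $f\in\mathcal B^\beta$ if $\omega(\chi f,h)=O(h^\beta)$ for every $\chi\in C_c^\infty(0,1)$. This is the local Nikolskii space $B^\beta_{2,\infty}$. Write $f\in\mathcal B_0^\nu$ if $\omega(\chi f,h)=o(h^\nu)$ for every such $\chi$.

**Theorem 4.1.** *Assume (A1) and (A2), and suppose that $f$ has one-sided limits at every point of $(0,1)$. Let $p\ge2\nu$ and $s>2\nu$. Fix a bandwidth sequence with $h_n\to0$, $nh_n^{4\nu+1}\to\infty$ and $\inf_nh_{n+1}/h_n>0$. In each part, the statement about the variance is required for all $m\in\Lambda(s)$ and all $w$ satisfying (A3).*

*(a) $n\operatorname{var}(\hat\theta)=O_P(1)$ if and only if $f\in\mathcal B^\nu$.*

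*(b) $n\operatorname{var}(\hat\theta)\to V$ in probability if and only if $f\in\mathcal B^\nu_0$.*

*(c) If $f$ is continuous and $0<\beta<\nu$, then $n\operatorname{var}(\hat\theta)=O_P(h^{2(\beta-\nu)})$ if and only if $f\in\mathcal B^\beta$.*

*In each part, necessity already follows from the single function $m(x)=x^\nu/\nu!$, and then holds for every $p\ge\nu$.*

**Theorem 4.2.** *Under the assumptions of Lemma 3.1, suppose that $f$ has unequal one-sided limits at a point $x_0$ with $\gamma(x_0)\ne0$. Then, for some $c>0$, $\operatorname{var}(\hat\theta)\ge cn^{-1}h^{1-2\nu}$ with probability tending to one.*

**Remark 1.** Every density with $\nu$ locally square-integrable derivatives belongs to $\mathcal B_0^\nu$. A continuous, piecewise smooth density with a corner has $\omega(\chi f,h)\asymp h^{3/2}$ for cut-offs around the corner. It is harmless for $\nu=1$, but lies outside $\mathcal B^\nu$ for $\nu\ge2$. The density proportional to $2+\sum_{j\ge1}2^{-j\nu}\cos(2^j\pi x)$ belongs to $\mathcal B^\nu$ but not to $\mathcal B_0^\nu$. It gives the parametric order without efficiency.

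**Remark 2.** In the normalization (1.1), the constant $D_2$ of Huang and Fan (1999, Theorem 4.1) is

$$D=4\sigma^2\int[(\gamma/f)^{(\nu)}]^2f .$$

This agrees with $V$ for a uniform design, but not in general. For $\nu=1$ and smooth $f$, integration by parts gives

$$D-V=4\sigma^2\int\gamma^2(\log f)''/f .$$

For a truncated normal design and $\gamma\not\equiv0$, this is negative. Thus $D$ is neither the limiting variance nor the information bound. The discrepancy comes from their equation (7.13), where the equivalent kernel is substituted before a cancellation of order $h^\nu$. For the weights considered here, their conjecture of efficiency is correct once $D$ is replaced by $V$.

**Remark 3.** The sufficiency statements do not use one-sided limits. For an arbitrary density satisfying (A2), Theorem 2.1 still gives necessity near every point of continuity. We have not proved necessity at discontinuities other than jumps.

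## 5. Asymptotic normality

Once bias is taken into account, the smoothness of $m$ and that of $f$ interact.

**Theorem 5.1.** *Assume Conditions A, and let $s>2\nu+1/4$ and $\beta>0$.*

*(a) Suppose that $m\in\Lambda(s)$, $f\in\Lambda(\beta)$, $p\ge3\nu$, and*

$$\beta>\nu,\qquad s+\beta>3\nu+\tfrac12 .$$

*Choose $\kappa$ with*

$$2\nu+\tfrac12<\kappa<\min\{2(s-\nu),\ s+\beta-\nu,\ 2\nu+1\}.$$

*If $nh^{4\nu+1}\to\infty$ and $nh^{2\kappa}\to0$, then $\sqrt n(\check\theta-\theta)\to N(0,V)$ in distribution.*

*(b) Suppose that $\beta<\nu$ or $s+\beta<3\nu+\frac12$. Let $p\ge\nu$, and let the bandwidths satisfy Condition B. Then there are functions $m_n$ bounded in $\Lambda(s)$, and densities $f_n$ bounded in $\Lambda(\beta)$ with $1/2\le f_n\le2$, under which $n\,{\rm E}(\check\theta-\theta)^2\to\infty$ in probability.*

In particular, if $\beta\ge\nu+1/4$, the estimator of Huang and Fan is itself efficient for all $s>2\nu+1/4$. The next theorem removes the smoothness condition on the design.

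**Theorem 5.2.** *Assume Conditions A, with $K\in C^{2\nu}(\mathbb R)$ and $p\ge2\nu$. Let $m\in\Lambda(s)$ with $2\nu+1/4<s\le2\nu+1$. Suppose that $b\le h$ and*

$$nh^{4\nu+1}\to\infty,\qquad nh^{4(s-\nu)}\to0,\qquad nb^{2s}\to0,\qquad nb/\log n\to\infty .$$

*Then $\sqrt n(\tilde\theta-\theta)\to N(0,V)$ in distribution.*

**Remark 4.** The upper limit on $s$ is no restriction, since the classes are nested. One may always take $b=n^{-1/2}$. When $s>2\nu+1/2$, one may take $b=h$ with $nh^{2s}\to0$. Both $\operatorname{tr}A$ and $\operatorname{tr}B$ are $O_P(n^{-1}h^{-2\nu-1})=o_P(1)$. Hence the two limit distributions are unchanged if $\sigma^2$ is replaced by a root-$n$ consistent estimator, such as that of Rice (1984).

## 6. Proofs

We write $\lesssim$ for inequality up to a constant independent of $n$ and $h$. Let $\mathcal F$ be the unitary Fourier transform, and define

$$[z]_h=\big\|\min(1,|h\xi|)^r\,\mathcal Fz\big\|_2 .$$

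Plancherel's identity gives $[z]_h\asymp\omega(z,h)$. It also gives $[z_1+z_2]_h\le\|z_1\|_2+h^r\|z_2^{(r)}\|_2$.

**Lemma 6.1.** *Let $y,z\in L^2\cap L^\infty$, with $y$ possibly vector-valued, and let $\Phi$ be smooth with $\Phi(0)=0$.*

*(a) $[\Phi(y)]_h\le C[y]_h$, where $C$ depends on $\Phi$ and on a bound for $\|y\|_\infty$.*

*(b) If also $\nabla\Phi(0)=0$ and $\|y\|_\infty\le1$, then $[\Phi(y)]_h\lesssim\|y\|_\infty[y]_h$.*

*(c) $[yz]_h\lesssim\|y\|_\infty[z]_h+\|z\|_\infty[y]_h$.*

**Proof.** Let $\mathcal Fy_1(\xi)=\zeta(h\xi)\mathcal Fy(\xi)$, where $\zeta\in C_c^\infty(-1,1)$ equals one near zero. Then

$$\|y_1\|_\infty\lesssim\|y\|_\infty,\qquad \|y-y_1\|_2+h^r\|y_1^{(r)}\|_2\lesssim[y]_h .$$

Bound $\Phi(y)-\Phi(y_1)$ in $L^2$ by the mean value theorem. For $\Phi(y_1)^{(r)}$, use the chain rule and the Gagliardo–Nirenberg inequality (Nirenberg 1959) in the form

$$\|y_1^{(i_1)}\cdots y_1^{(i_l)}\|_2\lesssim\|y_1\|_\infty^{l-1}\|y_1^{(r)}\|_2,\qquad i_1+\dots+i_l=r .$$

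This proves (a). In case (b), $|\nabla\Phi|\lesssim\|y\|_\infty$ on the relevant range, so every term gains a factor $\|y\|_\infty$. For (c), apply (a) to the product of $y/\|y\|_\infty$ and $z/\|z\|_\infty$. □

**Proof of Lemma 2.1.** We first show that

$$k(1)\,\Pi(1,-1)\ne0. \tag{6.1}$$

By the symmetry of $K$, the non-zero polynomial $k$ involves only the powers $t^j$ with $j\le p$ and $j\equiv\nu\pmod2$. Let there be $d+1$ such powers. By Descartes' rule, $k$ has at most $d$ positive zeros. It is orthogonal on $(0,1)$, with weight $K$, to the $d$ of these powers other than $t^\nu$. They form a Chebyshev system, so $k$ changes sign at least $d$ times in $(0,1)$. Hence $k(1)\ne0$.

By the reproducing property of $\Pi$, the non-zero polynomial $\Pi(1,\cdot)$ is orthogonal to all polynomials of degree below $p$ with weight $(1-t)K(t)$. It therefore has degree $p$, with all its zeros in $(-1,1)$. This proves (6.1).

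For $y$ slightly below $2$, the integral defining $M(y)$ involves only $t$ near $-1$ and $t+y$ near $1$. By (6.1) its integrand has constant sign, which proves (a).

For (b), normalize $f_*$ to equal $1$ on the left and $1+c$ on the right. Using $\int Kk=0$ and $S^{-1}-S_0^{-1}=-S_0^{-1}(S-S_0)S^{-1}$, we obtain

$$N_1f_*(u)=-c\iint_{t'-t>-u}K(t)K(t')\,k(t')\,U(t')^{\rm T}S(u-t)^{-1}U(t)\,dt\,dt' .$$

As $u\downarrow-2$, the domain shrinks to $(t,t')=(-1,1)$, and $S(u-t)\to S_0$. By (6.1) the integrand again has constant sign. □

**Proof of Theorem 2.1.** By homogeneity, assume that $f(x_0)=1$. From $(h_n)$ extract a sequence $1\ge\tau_0>\tau_1>\cdots$ with $2\le\tau_l/\tau_{l+1}\le\lambda$, where $\lambda$ is a constant.

By Lemma 2.1, $\mathcal FM$ is a non-zero entire function. We can therefore choose $y_0>0$ so that it has no zeros on $y_0\le|y|\le\lambda y_0$. Put

$$P_h(z)=\big\|1\{y_0\le|h\xi|\le\lambda y_0\}\,\mathcal Fz\big\|_2,\qquad E_h(z)=\big\|\min(|h\xi|^r,|h\xi|^{-1})\,\mathcal Fz\big\|_2 .$$

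In this proof, $C_0,C_1,\dots$ depend only on $K,p,\nu$ and $\lambda$. Other constants may also depend on $f$, $\phi$, $\tau_0$ and the interval $I$ below, but not on $j$ or $\eta$.

The choice of $y_0$ gives

$$P_h(z)\le C_0[M_hz]_h. \tag{6.2}$$

A compactly supported Lipschitz function has Fourier transform $O(\min(1,|y|^{-1}))$. Hence $[\mu_hz]_h\le C_1E_h(z)$. If $\|z\|_\infty\le\epsilon\le1/2$, Lemma 6.1(b) then yields

$$[R_hz]_h\le C_2\,\epsilon\,E_h(z). \tag{6.3}$$

*Localization.* Let $\epsilon$ be a small constant, fixed below. Choose an interval $I\subset I_0$ about $x_0$ on which $|f-1|\le\epsilon$. Take $\chi_j\in C_c^\infty(I)$, $j\ge1$, with $0\le\chi_j\le1$, such that:

- $\chi_1=1$ near $x_0$;
- $\chi_{j+1}=1$ within distance $cj^{-2}$ of the support of $\chi_j$;
- $\|\chi_j\|_{C^{2r}}\le Cj^{4r}$.

Put $z_j=\chi_j(f-1)$, so that $z_j=\chi_jz_{j+1}$. When $2h\le cj^{-2}$, locality and (2.2) give

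$$M_hz_j=\chi_jN_hf-\chi_jR_hz_{j+1}+\big\{M_h(\chi_jz_{j+1})-\chi_jM_hz_{j+1}\big\}. \tag{6.4}$$

We bound the seminorm $[\cdot]_h$ of each term for $h\in\{\tau_l\}$. The first is $O(\phi(h))$ by hypothesis. By (6.3) and Lemma 6.1(c), the second is at most

$$C_3\,\epsilon\,E_h(z_{j+1})+Cj^{4r}h^r .$$

A Taylor expansion of $\chi_j$ writes the third as

$$\sum_{i=1}^{r-1}\frac{h^i}{i!}\,\chi_j^{(i)}(u)\int y^iM(y)z_{j+1}(u+hy)\,dy$$

plus a remainder of $L^2$ norm at most $Cj^{4r}h^r$. By Lemma 6.1(c), its seminorm is at most $Cj^{4r}\{hE_h(z_{j+1})+h^r\}$.

Since $h^r\lesssim\phi(h)$, it follows from (6.2) and (6.4) that, for $h\le c'j^{-4r}$ with $c'$ small enough,

$$P_h(z_j)\le C_4\,\epsilon\,E_h(z_{j+1})+Cj^{4r^2}\phi(h). \tag{6.5}$$

For $h>c'j^{-4r}$, (6.5) holds trivially after enlarging $C$. Indeed $P_h(z_j)\le\|z_j\|_2\le1$, while $\phi(h)\ge\phi(1)h^{r}$.

*Iteration.* For $\eta>0$, set

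$$Z_j=\sup_l\frac{P_{\tau_l}(z_j)}{\phi(\tau_l)+\eta}\le\frac1\eta .$$

The frequency bands of the $P_{\tau_l}$ cover $|\xi|\ge y_0/\tau_0$. Therefore

$$E_h(z_{j+1})\le C_5\sum_l\min\{(h/\tau_l)^r,\ \tau_l/h\}\,P_{\tau_l}(z_{j+1})+Ch^r .$$

For $\tau\ge h$ we have $\phi(\tau)+\eta\le(\tau/h)^{r-1/2}\{\phi(h)+\eta\}$. For $\tau<h$ we have $\phi(\tau)\le\phi(h)$. Summing the two geometric series gives

$$E_h(z_{j+1})\le C_6\{\phi(h)+\eta\}Z_{j+1}+C\phi(h).$$

Now fix $\epsilon\le1/(2C_4C_6)$. Then (6.5) becomes

$$Z_j\le\tfrac12Z_{j+1}+Cj^{4r^2}.$$

The $Z_j$ are bounded by $1/\eta$, so iteration gives $Z_1\le C\sum_j2^{1-j}j^{4r^2}$. This bound does not involve $\eta$. Letting $\eta\downarrow0$, we find that $P_{\tau_l}(z_1)\lesssim\phi(\tau_l)$.

Finally, the two monotonicity conditions on $\phi$ give

$$[z_1]_h\lesssim\sum_l\min\{(h/\tau_l)^r,1\}\,\phi(\tau_l)+h^r\lesssim\phi(h).$$

Since $\chi_1f=z_1+\chi_1$, the theorem follows. □

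**Proof of Lemma 3.1.** Put $\delta_n=\{\log n/(nh)\}^{1/2}$, so that $h^{-\nu}\delta_n\to0$. Apply Bernstein's inequality on a grid of polynomial size and use (A1). With probability tending to one,

- $\|S_n(x)-S(x)\|\lesssim\delta_n$ uniformly on a neighbourhood of the support of $w$;
- every interval of length $4h$ contains $O(nh)$ design points.

These statements are uniform over densities with given bounds. We work on this event. As $S(x)\ge(\inf f)S_0$,

$$|W_{\nu,i}(x)|\lesssim n^{-1}h^{-\nu-1}1\{|X_i-x|\le h\},\qquad |A_{il}|\lesssim n^{-2}h^{-2\nu-1}1\{|X_i-X_l|\le2h\}.$$

Hence $\operatorname{tr}A\lesssim n^{-1}h^{-2\nu-1}$ and $\operatorname{tr}A^2\lesssim n^{-2}h^{-4\nu-1}$.

For the reverse bound, let $W(x)=(W_{\nu,i}(x))_i$. By (2.1) with $q(u)=(u-x)^\nu$ and the Cauchy–Schwarz inequality, $\|W(x)\|^2\gtrsim n^{-1}h^{-2\nu-1}$. By (A1), $\|W(x)-W(y)\|\le\|W(x)\|/2$ for $|x-y|\le ch$, with $c$ small. Thus

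$$\operatorname{tr}A^2=\iint\{W(x)^{\rm T}W(y)\}^2w(x)w(y)\,dx\,dy\gtrsim n^{-2}h^{-4\nu-1}.$$

Write $\mathbf m=(m(X_i))_i$ and $\bar m(x)=W(x)^{\rm T}\mathbf m$. For Gaussian errors,

$$\operatorname{var}(\hat\theta)=4\sigma^2\|A\mathbf m\|^2+2\sigma^4\operatorname{tr}A^2 .$$

By (2.1) and Taylor's theorem, $\bar m-m^{(\nu)}=O(h^{\min(s,p+1)-\nu})=o(h^\nu)$. In the polynomial case this difference is zero. Since $n\int|W_{\nu,i}|\,w\lesssim h^{-\nu}$,

$$n(A\mathbf m)_i=n\int W_{\nu,i}\,\bar m\,w=\ell_h(X_i)+O(h^{-\nu}\delta_n)+o(1),$$

uniformly in $i$. Finally, $|\ell_h|\lesssim h^{-\nu}$. The average $n^{-1}\sum_i\ell_h(X_i)^2$ therefore has mean $v(h)$ and variance $O\{v(h)/(nh^{2\nu})\}$. □

**Proof of Theorem 4.2.** Let $f_*$ be the step function with the two one-sided limits of $f$ at $x_0$. Dominated convergence gives, for every $y$,

$$h^\nu\ell_h(x_0+hy)\to\nu!\,\gamma(x_0)N_1f_*(y).$$

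By Fatou's lemma and Lemma 2.1(b), $\liminf h^{2\nu-1}v(h)>0$. Now apply Lemma 3.1. □

**Proof of Theorem 4.1.** The bandwidths satisfy Condition B, and $n\operatorname{tr}A^2\to0$ in probability. By Lemma 3.1, it suffices to study $v(h_n)$.

*Sufficiency.* Put

$$\Gamma_t(x)=\gamma(x)K(t)\,e_\nu^{\rm T}S(x)^{-1}U(t)\,f(x+ht).$$

The definitions of $\ell_h$ and $S$ give the exact identities

$$\ell_h(u)f(u)=\nu!\,h^{-\nu}\int\Gamma_t(u-ht)\,dt,\qquad \int t^j\Gamma_t(x)\,dt=\gamma(x)1\{j=\nu\}\quad(0\le j\le p).$$

Take Fourier transforms in the first identity. For $|h\xi|\le1$, expand $e^{-iht\xi}$ to degree $p$. By the second identity, the polynomial part contributes exactly $\mathcal Fg$. Consequently

$$|\mathcal F(\ell_hf-g)(\xi)|\lesssim h^{-\nu}\min(1,|h\xi|)^{p+1}\int_{-1}^1|\mathcal F\Gamma_t(\xi)|\,dt+|\mathcal Fg(\xi)|\,1\{|h\xi|>1\}. \tag{6.6}$$

Let $\chi\in C_c^\infty(0,1)$, with $0\le\chi\le1$, equal one near the support of $w$, and put $z=\chi(f-1)$. For small $h$, $\Gamma_t$ is a smooth function of $(\gamma,\ \mu_hz,\ z(\cdot+ht))$ that vanishes at the origin, with bounds uniform in $t$. By Lemma 6.1(a),

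$$[\Gamma_t]_h\lesssim[\gamma]_h+[\chi f]_h+h^r .$$

Now $[\gamma]_h=o(h^\nu)$ because $s>2\nu$, and $g\in L^2$. Hence (6.6) yields

$$\|\ell_hf-g\|_2\lesssim h^{-\nu}\omega(\chi f,h)+o(1). \tag{6.7}$$

This proves sufficiency in all three parts.

*Necessity.* Take $m(x)=x^\nu/\nu!$. Fix $x_0\in(0,1)$, and choose $w$ equal to one on a neighbourhood of a closed interval $I_0$ centred at $x_0$. On $I_0$, for small $h$,

$$\ell_h=\nu!\,h^{-\nu}N_hf,\qquad g=0 .$$

In parts (a) and (b), Theorem 4.2 excludes a jump at $x_0$. As $x_0$ is arbitrary, we may take $f$ to be continuous in all three parts.

In (a) and (c), the hypothesis gives $\|N_{h_n}f\|_{L^2(I_0)}=O(h_n^\beta)$, with $\beta=\nu$ in (a). Theorem 2.1 applies with $\phi(h)=h^\beta$. A partition of unity and Lemma 6.1(c) then give $f\in\mathcal B^\beta$.

In (b), $v(h_n)\to\int g^2/f$. For smooth $\psi$, the population version of (2.1) gives

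$$\int\ell_h\psi f=\int\gamma\psi^{(\nu)}+O(h)=\int g\psi+O(h).$$

The bounded sequence $\ell_{h_n}$ therefore converges weakly to $g/f$ in $L^2(f)$. The norms converge as well, so the convergence is strong. It follows that

$$a_n=h_n^{-\nu}\|N_{h_n}f\|_{L^2(I_0)}\to0 .$$

The function

$$\phi(h)=h^\nu\Big[h^{1/2}+\sup_n a_n\min\{1,(h/h_n)^{1/2}\}\Big]$$

satisfies the conditions of Theorem 2.1 and is $o(h^\nu)$. The same partition of unity argument gives $f\in\mathcal B_0^\nu$. □

**Proof of Theorem 5.1.** The conditional bias of $\check\theta$ is

$$2\int\gamma\,(\bar m-m^{(\nu)})+\int w\,(\bar m-m^{(\nu)})^2. \tag{6.8}$$

We shall use the following comparison. Suppose that $\rho_x(u)$ is non-random and that $|\rho_x(u)|\le\eta$ for $|u-x|\le h$. The vector $(nh)^{-1}\sum_iK(t_i)U(t_i)\rho_x(X_i)$ has coordinates of standard deviation $O(\eta(nh)^{-1/2})$, and $\|S_n-S\|\lesssim\delta_n$. Hence replacing $\sum_iW_{\nu,i}(x)\rho_x(X_i)$ by its population version produces an error, in $L^1(w\,dx)$, of

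$$O_P(\eta\,h^{-\nu}\delta_n). \tag{6.9}$$

(a) Move along the segment from $(s,\min(\beta,s-\nu))$ towards $(2\nu+1/4,\nu)$. We reach a point $(s',\beta')$ with

$$2\nu+\tfrac14<s'\le s,\qquad \nu<\beta'\le\min(\beta,s'-\nu),\qquad s'+\beta'-\nu=\kappa .$$

In particular, $s'+\beta'<3\nu+1\le p+1$. The second term of (6.8) is $O_P(h^{2(s'-\nu)})=O_P(h^\kappa)$.

For the first term, apply (6.9) to the Taylor remainder of $m$ at $x$. This gives

$$\int\gamma\,(\bar m-m^{(\nu)})=\int(\ell_hf-g)\,m+O_P(h^{s'-\nu}\delta_n).$$

The error is $o_P(n^{-1/2})$, since $s'-\nu>1$ and $h$ decreases at least polynomially.

In the last integral we may replace $m$ by $\chi m$. The compactly supported functions $\Gamma_t$, $\chi m$ and $g$ are Hölder of orders $\beta'$, $s'$ and $s'-2\nu$, uniformly in $t$ and $h$. Their Fourier transforms therefore have $L^2$ norms $O(2^{-j\beta'})$, $O(2^{-js'})$ and $O(2^{-j(s'-2\nu)})$ on the $j$th dyadic band. Apply (6.6) and the Cauchy–Schwarz inequality band by band:

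$$\Big|\int(\ell_hf-g)m\Big|\lesssim h^{-\nu}\sum_{j\ge0}\min(1,2^jh)^{p+1}2^{-j(s'+\beta')}+h^{2(s'-\nu)}\lesssim h^\kappa .$$

Adding the two smoothness orders in this way is a familiar device for density functionals (Bickel and Ritov 1988; Giné and Nickl 2008).

The bias is thus $o_P(n^{-1/2})$. The centred quadratic term $\varepsilon^{\rm T}A\varepsilon-\sigma^2\operatorname{tr}A$ has variance $2\sigma^4\operatorname{tr}A^2=o_P(n^{-1})$. The linear term $2\mathbf m^{\rm T}A\varepsilon$ is conditionally Gaussian. By (6.7) and Lemma 3.1, $n$ times its variance tends to $V$.

(b) Choose $y_1>0$ such that $\int M(y)e^{iy_1y}dy=\varrho e^{i\alpha}$ with $\varrho>0$. For large $n$, take

$$f_n(x)=c_n\{1+h^\beta\cos(y_1x/h)\},$$

where $c_n\to1$ is the normalizing constant. Let $\ell_h$ correspond to $m(x)=x^\nu/\nu!$, so that $\gamma=w$. Expanding $S^{-1}$ as in (2.2) gives

$$\frac{c_nh^\nu}{\nu!}\,\ell_h(u)=T(u)+h^\beta\varrho\,w(u)\cos(y_1u/h+\alpha)+O(h^{\beta+1}+h^{2\beta}), \tag{6.10}$$

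where $T(u)=\int w(u-ht)K(t)k(t)\,dt$. The function $T$ and each of its derivatives are $O(h^\nu)$.

If $\beta<\nu$, then (6.10) gives $v(h)\gtrsim h^{2(\beta-\nu)}\to\infty$, and Lemma 3.1 completes the proof.

Otherwise $s+\beta-\nu<2\nu+1/2$ and $\beta<\nu+1/4$. We may then choose $a$ with

$$\frac1{4\nu+1}<a<\min\Big\{\frac1{2(s+\beta-\nu)},\ \frac1{2\beta+1}\Big\}.$$

Along those $n$ with $h\le n^{-a}$, we have $n\operatorname{tr}A^2\to\infty$, and the variance proves the claim.

Along the remaining $n$, take

$$m_n(x)=x^\nu/\nu!+z(x),\qquad z(x)=h^s\cos(y_1x/h+\alpha).$$

Let $\bar z=\sum_iW_{\nu,i}z(X_i)$. By (2.1), the bias equals

$$2\int w\,(\bar z-z^{(\nu)})+O_P(h^{2(s-\nu)}).$$

Repeated integration by parts shows that $\int wz^{(\nu)}$ and $\int Tz$ are smaller than any power of $h$. Also $\delta_n=o(h^\beta)$, by the choice of $a$. Hence (6.9) and (6.10) give

$$\int w\bar z=\int\ell_hf_nz+o_P(h^{s+\beta-\nu})=h^{s+\beta-\nu}\Big\{\frac{\nu!\,\varrho}2\int w+o_P(1)\Big\}.$$

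This dominates $h^{2(s-\nu)}$, because $2(s-\nu)>2\nu+1/2$. Since $nh^{2(s+\beta-\nu)}\to\infty$, the proof is complete. □

**Proof of Theorem 5.2.** Work on the event used in the proof of Lemma 3.1, for both bandwidths. Write $W_i^h$ for $W_{0,i}$ at bandwidth $h$, and put

$$m_h=\sum_iW_i^h\,m(X_i),\qquad \xi_h=\sum_iW_i^h\,\varepsilon_i .$$

Since $K\in C^{2\nu}$ and $S_n^{-1}$ is bounded, we have for $j\le2\nu$, near the support of $w$,

$$|(W_i^h)^{(j)}(x)|\lesssim n^{-1}h^{-1-j}1\{|X_i-x|\le h\},\qquad (m_h-m)^{(j)}=O(h^{s-j}).$$

The second bound follows from the first by differentiating (2.1) in $x$ and applying it to a Taylor polynomial of $m$. The same bounds hold with $b$ in place of $h$.

Put $Lu=(-1)^\nu(wu^{(\nu)})^{(\nu)}$. Then $Q(u,v)=\int(Lu)v$, and $Lm_h\to g$ uniformly.

The bias of $\tilde\theta$ is

$$2\int(Lm_h)(m_b-m)-Q(m_h-m,\ m_h-m)=O(b^s+h^{2(s-\nu)})=o(n^{-1/2}).$$

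Each entry of $B$ is a combination of integrals $\int(LW_i^h)W_l^b$ and $\int(LW_i^h)W_l^h$ and their transposes. Therefore

$$|B_{il}|\lesssim n^{-2}h^{-2\nu-1}1\{|X_i-X_l|\le2h\},$$

and the centred quadratic term has variance $O(n^{-2}h^{-4\nu-1})=o(n^{-1})$.

The linear term is

$$2\int(L\xi_h)(m_b-m_h)+2\int(Lm_h)\,\xi_b .$$

In the first integral the coefficient of $\varepsilon_i$ is $O(n^{-1}h^{s-2\nu})=o(n^{-1})$. In the second it is $n^{-1}\{\lambda_b(X_i)+o(1)\}$, uniformly in $i$, where

$$\lambda_b(u)=\int g(u-bt)K(t)\,e_0^{\rm T}S(u-bt)^{-1}U(t)\,dt$$

and $S$ is formed with bandwidth $b$.

The functions $\lambda_b$ are uniformly bounded. At every Lebesgue point $u$ of $f$, $S(u-bt)\to f(u)S_0$ uniformly in $|t|\le1$, so $\lambda_b(u)\to g(u)/f(u)$. Consequently $n^{-1}\sum_i\lambda_b(X_i)^2\to\int g^2/f$ in probability. The linear term is conditionally Gaussian, and $n$ times its variance tends to $V$. □
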